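# A Polylogarithmic-Time Algorithm for Path-Constrained Dynamic Optimization with Guaranteed Feasibility

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that regular path-constrained optimal control problems can be solved to accuracy $\varepsilon$, with every constraint satisfied at all times, at a cost polynomial in $\log(1/\varepsilon)$. Several state constraints of arbitrary orders may be combined with mixed constraints, and there may be infinitely many junctions. For analytic problems satisfying linear independence and the strengthened Legendre condition, the optimal control and the integrated multipliers lie within $\varepsilon$ of piecewise polynomials with polylogarithmically many coefficients. For polynomial control-affine problems with quadratic control cost and coercive Hessian, a locally convergent algorithm finds the mesh, a strictly feasible $\varepsilon$-optimal control and a Taylor–Bernstein certificate of feasibility in polylogarithmically many arithmetic operations.

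## 1. Introduction

Path constraints express limits on temperatures, speeds or clearances that must hold at every instant. A numerical method can only impose finitely many conditions on finitely many parameters. The basic question is how many are needed, and how much work, to obtain a control that is feasible at all times and within $\varepsilon$ of optimal.

For a fixed control parameterization, Fu et al. [2] obtained guaranteed feasibility in finitely many iterations. Chang et al. [1] recently built inner approximations from Taylor–Bernstein upper bounds. They prove finite termination and observe a marked reduction in the number of constraints, but they do not bound this number or the loss caused by the parameterization. Vila et al. [3] show numerically that movable subintervals remove much of the conservatism of Bernstein constraints.

Error estimates for the continuous problem are limited by the junctions between free and constrained arcs. The estimates for state constraints in [4] are algebraic, and the $hp$ estimates for control constraints in [5] depend on the regularity of the solution on the mesh intervals. Trélat and Mortari [6] obtain geometric convergence with feasible trajectories once a finite sequence of arcs is known. Such a sequence need not exist: Robbins [7] found an optimal trajectory that touches a third-order constraint at infinitely many isolated times. For that situation, Caponigro et al. [8] prove convergence of a regularization without a rate. We know of no earlier polylogarithmic bound for nonlinear problems with interacting constraints of arbitrary order.

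The contributions are the following.

- **Approximation.** Under the regularity hypotheses of Bonnans and Hermant [9], with analytic data and no hypothesis on junctions, polylogarithmically many polynomial pieces approximate the control and the integrated multipliers (Theorem 1).
- **Feasibility.** There is an $\varepsilon$-optimal control whose strict feasibility is certified by polylogarithmically many of the inequalities of [1] (Theorem 2).
- **Computation.** For polynomial control-affine problems under coercivity, such a control is computed in polylogarithmic time, without knowledge of the arc structure (Theorem 3).

The proofs use several known devices: hole filling [10], ascending chains of ideals for counting zeros [11], principal pivoting [12], Uzawa's iteration, and the alternation of error reduction with coarsening [13]. The main new steps are the partition of Section 3.3 and the projection method of Lemma 8.

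Section 2 states the problem. Section 3 constructs the approximations, and Section 4 presents and analyzes the algorithm. Section 5 discusses examples, and Section 6 concludes.

## 2. Problem Statement and Preliminaries

### 2.1. Problem Statement

On $I=[t_0,t_f]$, consider

$$
\begin{aligned}
\min_u\quad &F(u)=\Phi(x(t_f))+\int_I\ell(x,u)\,dt\\
\text{s.t.}\quad&\dot x=f(x,u),\quad x(t_0)=x_0,\\
&h_i(x(t),u(t))\le0,\quad t\in I,\ i=1,\dots,n_h,
\end{aligned}\tag{1}
$$

with real analytic data. Time may be included as a state, and control bounds are among the $h_i$.

Put $h_i^{(0)}=h_i$, and $h_i^{(k+1)}=\nabla_xh_i^{(k)}\cdot f$ as long as $h_i^{(k)}$ does not depend on $u$. The first $k$ at which it does is the *order* $m_i$, assumed finite. Constraints of order zero are *mixed*, and the others are *state constraints*.

We fix a feasible extremal $(x^*,u^*)$. Thus there are a costate $\lambda$ of bounded variation and finite measures $\mu_i\ge0$, supported where $h_i=0$, such that

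$$
-d\lambda=\mathcal H_x\,dt+\sum_{m_i\ge1}\nabla h_i\,d\mu_i,\qquad \mathcal H_u=0.\tag{2}
$$

Here $\mathcal H=\ell+\lambda\cdot f+\sum_{m_i=0}\nu_ih_i$, and $\mu_i=\nu_i\,dt$ with $\nu_i$ bounded when $m_i=0$.

**Assumption 1.** The control $u^*$ is continuous, and no state constraint is active at $t_0$. At each time, the vectors $\nabla_uh_i^{(m_i)}$ of the active constraints are linearly independent.

**Assumption 2.** The matrix $\mathcal H_{uu}$ is uniformly positive definite along the extremal.

The *integrated multipliers* are $W_i=\nu_i$ for $m_i=0$, and otherwise

$$
W_i(t)=\int_{(t,t_f]}\frac{(s-t)^{m_i-1}}{(m_i-1)!}\,d\mu_i(s).
$$

They are bounded and satisfy $(-D)^{m_i}W_i=\mu_i$, where $D=d/dt$.

Throughout, $\varepsilon$ is small and $L=\ln(1/\varepsilon)$. Constants $C$ may depend on the problem and the extremal, but not on $\varepsilon$. *Polylogarithmic* means at most $CL^C$. The *size* of a piecewise polynomial is its number of coefficients.

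### 2.2. Preliminaries

A polynomial lies between its extreme Bernstein coefficients on an interval $T$. The coefficients of a product of real or complex linear factors are averages of products of endpoint values of the factors. Two classical facts follow, with $c(T)$ the midpoint of $T$.

**(B1)** The coefficients of $(t-c(T))^k$ have modulus at most $(|T|/2)^k$.

**(B2)** If $P<0$ on $T$ and no root of $P$ has its real part in the interior of $T$, then the coefficients of $P$ are nonpositive. Indeed, $-P$ is a positive multiple of a product of factors $|t-a|$ and $|t-a|^2+b^2$, with $|t-a|$ linear on $T$.

Let $h(t)$ be a constraint evaluated along a trajectory. Let $b_0,\dots,b_{q-1}$ be the Bernstein coefficients on $T$ of its Taylor polynomial of degree $q-1$ at $c(T)$, and let $B_U\ge\sup_T|D^qh|$. The upper bound of [1] is

$$
\max_Th\le H_{TB}(u,T)=\frac1\rho\ln\sum_je^{\rho b_j}+\frac{B_U}{q!}\Big(\frac{|T|}2\Big)^q .
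$$

The first term exceeds $\max_jb_j$ by at most $(\ln q)/\rho$. A *certificate* for $u$ is a partition of $I$ on which $H_{TB}<0$ for every constraint.

Choose $\kappa>0$ so small that linear independence holds at each time for all constraints with $h_i\ge-\kappa$, and that $h_i(x_0)<-\kappa$ for state constraints. Choose finite unions $\Omega_i$ of nondegenerate closed intervals such that, along the extremal,

$$
\{h_i\ge-\kappa/2\}\subset\Omega_i\subset\{h_i>-\kappa\}.
$$

Let $\mathcal Y$ be the product of the spaces $H^{m_i}(a,b)$ over all $i$ and all components $[a,b]$ of $\Omega_i$, with norms

$$
\|y\|^2=\sum_{k<m_i}|y^{(k)}(a)|^2+\|y^{(m_i)}\|_{L^2}^2.\tag{3}
$$

Put $\mathcal C(u)=(-h_i|_{\Omega_i})_i$, and let $\Lambda:L^2\to\mathcal Y$ be its linearization at $u^*$. The next lemma is standard (compare [9]).

**Lemma 1.** The map $\Lambda$ is onto, and there is a piecewise polynomial $d$ with $\Lambda d\ge1$.

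*Proof.* For each state constraint, extend the components of $\Omega_i$ slightly to the left, keeping them disjoint and preserving linear independence. Integrate the linearized system forward. On entering an extended component, extend the target function so that it matches the current derivatives of order less than $m_i$. By linear independence, a linear feedback prescribes the $m_i$th derivatives of all current targets simultaneously. This proves surjectivity. For the constant target $2$ the control is piecewise continuous, and a uniform approximation of it gives $d$. ∎

## 3. Construction of Polylogarithmic Approximations

### 3.1. Local Normal Form

Fix a time in $[t_0,t_f)$, relabel it $0$, and work in $(0,r)$. Constants do not depend on the small number $r$, which is chosen last. In Sections 3.1–3.3 intervals are open, and partitions ignore finitely many points.

Let $S$ be the set of state constraints whose contact times accumulate at $0$ from the right. Let $Z$ be the set of mixed constraints active at $0$. All other constraints are inactive on $(0,r)$. Put $y_i=-h_i$, and for $A\subset S$ define

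$$
Y=(y_i^{(k)})_{i\in A,\,k<m_i},\qquad v=(y_i^{(m_i)})_{i\in A\cup Z},\qquad \xi=(Y,v).
$$

Rolle's theorem gives $\xi(0)=0$. An interval $J\subset(0,r)$ is *$A$-admissible* if $\mu_i(J)=0$ for $i\in S\setminus A$.

The components of $Y$ have independent differentials at $x^*(0)$. To see this, linearize along a short trajectory arriving at $x^*(0)$ with constant control $u^*(0)$. The variation of $v$ can be prescribed, and chains of integrators are controllable, so the final variation of $Y$ is arbitrary.

We may therefore use analytic coordinates $(Y,z)$ for the state and $(v,\omega)$ for the control. Since $\mathcal H_u=0$, this change preserves (2) and Assumption 2. Let $\pi$ be the costate of $z$, and put $\zeta=(z,\pi)$ and $\zeta_*=\zeta(0+)$.

The Hamiltonian differs from $\mathcal R=\ell+\pi\cdot\dot z$ by terms linear in $\xi$. Hence $\mathcal R_\omega=0$, and the Hessian of $\mathcal R$ in $(v,\omega)$ is positive definite. The implicit function theorem gives $\omega$ as an analytic function of $(\xi,\zeta)$ near $(0,\zeta_*)$. Let $a_{ik}(\xi,\zeta)$ be $\partial\mathcal R/\partial y_i^{(k)}$ at this $\omega$. Eliminating the costates of $Y$ from (2), we obtain on every $A$-admissible interval

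$$
\dot\zeta=G(\xi,\zeta),\qquad \sum_{k=0}^{m_i}(-D)^ka_{ik}(\xi,\zeta)=\mu_i,\qquad y_i\ge0,\quad\mu_i\ge0,\quad y_i\mu_i=0\tag{4}
$$

for $i\in A\cup Z$. Moreover $(u^*,\nu)=\Psi(\xi,\zeta)$, and $G$ and $\Psi$ are analytic. With $a=(a_{im_i})_i$, the matrix $\partial_va$ is a Schur complement of the Hessian, so for some $\alpha>0$

$$
e\cdot(\partial_va)e\ge\alpha|e|^2\quad\text{for all }e.\tag{5}
$$

If $j\in Z$ and $\nu_j(0+)>0$, then $y_j=0$ on $(0,r)$. We substitute this and remove $j$ from $Z$. For the remaining $j\in Z$, both $v_j$ and $a_j$ vanish at $(0,\zeta_*)$.

We may then *pivot* on any subset of $Z$, that is, exchange the roles of $v_j$ and $a_j$ there. The implicit function theorem applies by (5), and the form (4) is preserved. So is (5), with a new $\alpha$, because the exchange leaves the product $\delta v\cdot\delta a$ unchanged. Only finitely many normal forms arise.

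Regard $X=G(0,\cdot)$ as a derivation, and define

$$
\Gamma_i=\sum_{k=0}^{m_i}(-X)^ka_{ik}(0,\cdot).
$$

This is the multiplier density needed to keep $\xi=0$.

For $\zeta$ near $\zeta_*$, set $Y=0$ and $v_A=0$, and consider the conditions $v_Z\ge0$, $a_Z\ge0$, $v_Z\cdot a_Z=0$. They have a unique small solution $(\hat v,\hat a)(\zeta)$, because $v_Z\mapsto(v_Z-sa_Z)^+$ is a contraction for small $s>0$. Call $j\in Z$ *decided* on $J$ if $\hat v_j(\zeta(t))$ or $\hat a_j(\zeta(t))$ vanishes identically on $J$. Pivoting does not affect this notion.

**Lemma 2.** Suppose all indices of $Z\setminus U$ are decided on $J$, and pivot so that $\hat v_j\equiv0$ for them.

(a) On $J$, $\Gamma_j(\zeta)\ge-C|\Gamma_U(\zeta)|$ for all $j\in Z$.

(b) There is a constant $\tau_0>0$ with the following property. If $|\Gamma_U(\zeta(t))-s|\le\tau_0|s|$ on $J'\subset J$ for a fixed vector $s\ne0$, then some index of $U$ is decided on $J'$.

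*Proof.* Write $\hat a=\Gamma_Z+\hat B\hat v$. The averaged Jacobian $\hat B(t)$ satisfies (5), and its oscillation tends to zero with $r$. Multiplying by $\hat v$ gives $\alpha|\hat v|\le|\Gamma_U|$, and (a) follows from $\hat a\ge0$.

For differences between two times in $J'$, complementarity gives $\Delta\hat v\cdot\Delta\hat a\le0$. Hence $|\Delta\hat v_U|+|\Delta\hat a_U|\le C(\tau_0+\operatorname{osc}\hat B)|s|$. On the other hand, $|\hat v_U|+|\hat a_U|\ge|s|/C$. For small $\tau_0$ and $r$, a component that is largest at one time therefore stays positive on $J'$, and its complementary component vanishes. ∎

### 3.2. Energy Analysis

Call $J$ *full* if each $y_i$, $i\in A$, has at least $m_i$ zeros in $J$. Put

$$
E(J)=\int_J|v|^2dt,\qquad \sigma(J)=\big(|J|\,E(J)\big)^{1/2}.
$$

The ring of analytic germs at $\zeta_*$ is Noetherian. Hence there is $n\ge1$ such that, for each $\varphi$ among the $\Gamma_i$ and $X\Gamma_i$, the function $X^n\varphi$ is a combination of $\varphi,\dots,X^{n-1}\varphi$ with analytic coefficients. Define

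$$
g_i=|(\Gamma_i,\dots,X^{n-1}\Gamma_i)|,\qquad R_i(J)=\frac{\inf_Jg_i(\zeta(t))}{\sigma(J)},\qquad b=\frac1{n+\max_i m_i}.
$$

Note that $R_i$ can only increase when $J$ shrinks.

**Lemma 3.** Let $J$ be full and $A$-admissible, and put $\sigma=\sigma(J)$. Let $\dot\gamma=X(\gamma)$, with $\gamma=\zeta$ at the midpoint of $J$, and put $c_i=\Gamma_i\circ\gamma$.

(a) On $J$, $|Y|+|\zeta-\gamma|\le C\sigma$. There are continuous functions $w_i$ such that

$$
(-D)^{m_i}w_i=\mu_i-c_i,\qquad |w-B(t)v|\le C\sigma,\tag{6}
$$

where $B(t)$ is bounded and satisfies (5).

(b) Each $c_i$ has at most $n$ intervals of monotonicity.

(c) If $\sigma>0$, $K\ge1$ and $c_i\le K\sigma$ on $J'\subset J$, then $|J'|\le C_KR_i(J)^{-b}$.

*Proof.* (a) By Rolle's theorem every component of $Y$ has a zero in $J$. Thus $|Y|\le C\|v\|_{L^1(J)}\le C\sigma$, and Gronwall's inequality bounds $\zeta-\gamma$. With $\mathcal I$ denoting integration from the midpoint, set

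$$
w_i=\sum_{k=0}^{m_i}(-\mathcal I)^{m_i-k}\big[a_{ik}(\xi,\zeta)-a_{ik}(0,\gamma)\big].
$$

The equation in (6) follows from (4). Each bracket is $O(|v|+\sigma)$, so the terms with $k<m_i$ are $O(\sigma)$. The last term is $(Bv)_i+O(\sigma)$, where $B$ is an average of $\partial_va$.

(b) Both $c_i$ and $\dot c_i$ solve homogeneous linear equations of order $n$ with bounded coefficients. If such a solution has $n$ zeros, then each of its derivatives of order less than $n$ has a zero. Their maximum modulus on $J$ is then at most $Cr$ times itself, so the solution vanishes. Apply this to $\dot c_i$.

(c) Put $g=\inf_Jg_i(\gamma)$. By Gronwall's inequality, $g_i(\gamma)\le2g$ on $J$. Let $\psi$ be a fixed nonnegative bump function rescaled to $J'$. On $J'$, the function $c_i$ is a polynomial of degree $n-1$ with a Taylor coefficient of modulus at least $g/C$, plus $O(g|J'|^n)$. Equivalence of norms on polynomials gives $\int|c_i|\psi\ge g|J'|^n/C$ for small $r$.

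On the other hand, (6) and $\mu_i\ge0$ give

$$
\int|c_i|\psi\le CK\sigma|J'|-\int c_i\psi\le CK\sigma|J'|+\int w_i\psi^{(m_i)}\le C_K\sigma|J'|^{-m_i}.
$$

Since $g\ge(R_i(J)-C)\sigma$, we obtain $R_i(J)|J'|^{n+m_i}\le C_K$. ∎

The next estimate uses only (6), $y_i\ge0$ and $y_i\mu_i=0$. It holds for $y_i\in H^{m_i}$ and any $\sigma\ge0$.

**Lemma 4.** There are constants $\tau>0$ and $C_*$ with the following property. Let $K\ge1$, and let $J'$ consist of consecutive intervals $J_-,J_0,J_+$ with $J_\pm$ full. Suppose each index $i$ satisfies one of these conditions throughout $J'$:

(i) $c_i\ge-K\sigma$;

(ii) $|w_i|\le K\sigma$;

(iii) $m_i\ge1$ and $|w_i-\bar w_i|\le\tau|w_i|$ for some constant $\bar w_i$.

Then

$$
E(J_0)\le C_*\big(E(J_-)+E(J_+)+K^2\sigma^2|J'|\big).\tag{7}
$$

*Proof.* Choose a cutoff $0\le\chi\le1$ supported in $J'$, equal to $1$ on $J_0$, with $|\chi^{(k)}|\le C|J_\pm|^{-k}$ on $J_\pm$. Put $\varphi_i=\chi y_i$. Fullness gives $\|y_i^{(k)}\|_{L^2(J_\pm)}\le|J_\pm|^{m_i-k}E(J_\pm)^{1/2}$, and hence $\|\varphi_i^{(m_i)}\|^2_{L^2(J_\pm)}\le CE(J_\pm)$.

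Write $\Theta=\sigma(|J'|E(J'))^{1/2}$. By (6),

$$
\sum_i\int w_i\varphi_i^{(m_i)}\ge\alpha E(J_0)-C\big(E(J_-)+E(J_+)\big)-C\Theta .
$$

We bound each integral from above. In case (i), complementarity shows that it equals $-\int c_i\varphi_i\le CK\Theta$. In case (ii), the Cauchy–Schwarz inequality gives the same bound. In case (iii), $\int\varphi_i^{(m_i)}=0$, so we may replace $w_i$ by $w_i-\bar w_i$ and obtain the bound $C\tau(E(J')+\Theta)$. A small $\tau$ and Young's inequality give (7). ∎

### 3.3. Partition Construction

Fix $A$, a set $U\subset Z$, and an $A$-admissible interval on which the indices of $Z\setminus U$ are decided. Pivot as in Lemma 2. A subinterval $J$ is a *leaf* if one of the following holds:

1. $J$ is not full;
2. some index of $U$ is decided on $J$;
3. $J$ is full and $\sigma(J)\le\varepsilon$.

Otherwise $J$ is a *node*. An index $i\in A\cup Z$ is *positive* on a node $J$ if $\Gamma_i(\zeta(t))\ge0$ throughout $J$. It is *critical* if it is not positive and $R_i(J)>1$.

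**Lemma 5.** Every node $J$ splits into $O(L^2)$ leaves and at most $C$ nodes $J'$, its children, which satisfy

$$
\sigma(J')\le C|J'|\,\sigma(J).\tag{8}
$$

If no index is critical, there is at most one child. If $i$ is critical, then on each child either $i$ is positive or $|J'|\le CR_i(J)^{-b}$.

*Proof.* We use $\sigma,c,w$ from Lemma 3, applied to $J$.

*Trimming.* Consider an interval $J'$ on which each index satisfies one of (i)–(iii). Take end intervals $J_\pm$ that each carry the fraction $1/(4C_*+4)$ of its energy. If both are full, (7) gives

$$
E(J')\le2C_*K^2\sigma^2|J'|,\tag{9}
$$

and we stop. Otherwise we remove one that is not full and repeat with the rest. Within $O(L)$ steps, either (9) holds or the energy is at most $\varepsilon^2$, in which case the remainder is a leaf. Trimming thus produces $O(L)$ leaves and at most one node. That node satisfies (9), and hence (8).

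*No critical index.* A positive index has $c_i\ge-C\sigma$. If $R_i(J)\le1$, then $g_i(\gamma)\le C\sigma$ somewhere, and so $|c_i|\le C\sigma$ everywhere. Thus (i) holds for all indices, and we trim $J$.

*Some critical index.* Fix a large constant $K$. By Lemma 3(b), cut $J$ into at most $C$ pieces on which each $c_i$ is monotone and crosses none of the values $0,\pm K\sigma$. Where $c_i\ge K\sigma$, the index $i$ is positive. Elsewhere Lemma 3(c) applies. The last assertion therefore holds for any child contained in one piece. It remains to split each piece.

Suppose first that $|c_j|\ge K\sigma$ on the piece for some $j\in U$. Cut it where the moduli of the components of $c_U$ cross the levels $(1+\tau)^k\sigma$, $k\ge0$. There are $O(L)$ parts, because $\sigma>\varepsilon$. If $s$ is a value of $c_U$ on a part, then on that part

$$
|\Gamma_U(\zeta)-s|\le C(\tau|s|+\sigma)\le C(\tau+1/K)|s|.
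$$

For small $\tau$ and large $K$, Lemma 2(b) makes every part a leaf.

On any other piece, Lemma 2(a) gives (i) for all $j\in Z$, with a constant $K_1\ge1$. Condition (i) also holds for those $i\in A$ with $c_i\ge0$. Let $\mathcal N$ be the set of remaining indices. For $i\in\mathcal N$ we have $m_i\ge1$ and $(-D)^{m_i}w_i\ge0$, so $w_i$ has a bounded number of intervals of monotonicity.

Fix $K_2\gg K_1$. Cut the piece into at most $C$ parts on which these $w_i$ are monotone and cross none of $0,\pm K_2\sigma$. If $|w_i|\le K_2\sigma$ on a part for all $i\in\mathcal N$, trim it using (ii). This yields at most one child.

On any other part, some $|w_i|$ is at least $K_2\sigma$, so $|v|\ge(K_2/C-1)\sigma$ throughout. Cut this part where the $|w_i|$, $i\in\mathcal N$, cross the levels $(1+\tau)^k\sigma$. On each of the $O(L)$ resulting intervals, Lemma 4 applies with the constant $K_1$. The lower bound on $|v|$ excludes (9) with that constant, so trimming produces only leaves. ∎

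**Theorem 1.** Under Assumptions 1 and 2, the functions $u^*,W_1,\dots,W_{n_h}$ are within $\varepsilon$ in $L^2(I)$ of piecewise polynomials of degree $O(L)$ with polylogarithmically many pieces. The pieces approximating $u^*$, and their first derivatives, are bounded independently of $\varepsilon$.

*Proof.* Apply Lemma 5 repeatedly. For small $r$, (8) halves $\sigma$ at each generation, so the resulting tree has depth $O(L)$.

Fix a branch and an index $i$. Once $i$ is positive, it remains positive. If it is critical on $J$ and not positive on the child $J'$, then $|J'|\le Cr^{1/2}R_i(J)^{-b/2}$. For small $r$, (8) now gives

$$
R_i(J')\ge2R_i(J)^{1+b/2}.
$$

Since $R_i$ never decreases along the branch and is at most $C/\varepsilon$ on nodes, $i$ is critical at only $O(\ln L)$ nodes of the branch.

Each branch therefore has $O(\ln L)$ nodes with more than one child. The tree has at most $O(L)\,C^{O(\ln L)}$ nodes, and so polylogarithmically many leaves.

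On a leaf of the first kind, some $y_i$ has fewer than $m_i$ zeros. Cutting at these zeros gives $(A\setminus\{i\})$-admissible intervals, on which we restart with $U=Z$. On a leaf of the second kind we restart with a smaller $U$. The pair $(|A|,|U|)$ decreases lexicographically, so the restarts are nested to a bounded depth. Starting from $A=S$ and $U=Z$, we obtain a partition of $(0,r)$ into polylogarithmically many leaves of the third kind.

On such a leaf $E(J)\le C\sigma(J)\le C\varepsilon$, because $v$ is bounded. By Lemma 3(a), both $(u^*,\nu)-\Psi(0,\gamma)$ and $w$ have $L^2$ norm $O(\sqrt\varepsilon)$. For $i\in A$, the function $W_i-w_i$ equals $(-\mathcal I)^{m_i}c_i$ plus a polynomial of degree less than $m_i$. For the other state constraints, $W_i$ itself is such a polynomial.

The functions $\Psi(0,\gamma)$ and $c_i$ extend holomorphically, with a fixed bound, to a disc whose radius is independent of $J$ and $r$. Their Taylor polynomials of degree $O(L)$ have error at most $\varepsilon$ on $J$, with bounded values and derivatives.

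Time reversal treats left neighbourhoods, and compactness gives a finite cover of $I$. Replacing $\varepsilon$ by $\varepsilon^3$ completes the proof. ∎

**Remark 1.** The bound $O(\ln L)$ on branching is the essential point. It comes from the doubly exponential growth of $R_i$. Bounded branching at every generation would give only a power of $1/\varepsilon$.

### 3.4. Strict Feasibility

**Lemma 6.** Let $\bar u$ be piecewise polynomial of polylogarithmic size. Suppose that, as $\varepsilon\to0$,

$$
\|\bar u-u^*\|_\infty\to0,\qquad\|\bar u-u^*\|_{L^1}=o(\varepsilon),\qquad \sup_Ih_i(x^*,\bar u)\le o(\varepsilon).\tag{10}
$$

Then $u_\varepsilon=\bar u+\varepsilon d$ satisfies $F(u_\varepsilon)\le F(u^*)+C\varepsilon$. Bisection produces a certificate for it with $q=O(L)$ and polylogarithmically many subintervals.

*Proof.* For bounded controls near $u^*$, the state and the cost are Lipschitz in the $L^1$ norm. This gives the cost bound. It also shows that the state is $x^*+\varepsilon\,\delta x+o(\varepsilon)$, where $\delta x$ is the linearized response to $d$. By (10) and $\Lambda d\ge1$, we have $h_i\le-\varepsilon/2$ on $\Omega_i$. The same holds off $\Omega_i$ by uniform convergence. Put $\beta=\varepsilon/8$.

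Let $n$ bound the degree of $u_\varepsilon$, and divide each piece into $Cn^2$ equal cells. Consider a cell of length $\Delta$. By Markov's inequality, $u_\varepsilon$ varies little on the complex disc of radius $8\Delta$ about its midpoint. Each constraint $h$ along the trajectory is therefore holomorphic there, and bounded by a constant $M$.

Choose $q=O(L)$ with $5M2^{-q}\le\beta$, and put $\rho=(\ln q)/\beta$ and $B_U=q!\,M(7\Delta)^{-q}$. Then on every subinterval $T$ of the cell,

$$
H_{TB}\le\max_jb_j+\beta+M2^{-q}.
$$

Let $P$ be the Taylor polynomial of degree $q-1$ at the midpoint of the cell. On the disc of radius $4\Delta$ we have $|h-P|\le2M2^{-q}$, so $P+3\beta<0$ on the cell. By Cauchy's estimate and (B1), the $b_j$ differ from the coefficients of $P$ on $T$ by at most $4M2^{-q}$.

By (B2), $H_{TB}\le-\beta$ unless the interior of $T$ contains the real part of a root of $P+3\beta$. By (B1), the same bound holds whenever $|T|\le\beta\Delta/M$. Bisection therefore has $O(L)$ levels, with fewer than $q$ failures per level and constraint. ∎

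**Theorem 2.** Under Assumptions 1 and 2, there is a piecewise polynomial control of polylogarithmic size with cost at most $F(u^*)+\varepsilon$. Its strict feasibility on all of $I$ is certified by polylogarithmically many inequalities $H_{TB}<0$.

*Proof.* Apply Theorem 1 with accuracy $\varepsilon^4$. On each piece shorter than $\varepsilon^2$, replace the approximation by a value of $u^*$ on that piece. Call the result $\bar u$.

Within a longer piece, every subinterval of length $\varepsilon^2$ contains a point where the error is at most $\varepsilon^3$. So every $t\in I$ has some $t'$ with $|t-t'|\le\varepsilon^2$ and $|\bar u(t)-u^*(t')|\le C\varepsilon^2$. This gives the first and third conditions in (10). The $L^1$ error is at most $C\varepsilon^2L^C$, which gives the second. Apply Lemma 6 and rescale $\varepsilon$. ∎

## 4. Algorithm Design and Convergence Analysis

The partition of Theorem 1 depends on the unknown solution. We now find a comparable one by computation.

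Let $p^*\in\mathcal Y$ represent the functional $y\mapsto\sum_i\int y_i\,d\mu_i$, and put

$$
\mathcal L(u,p)=F(u)-\langle p,\mathcal C(u)\rangle,\qquad \mathbf z^*=(u^*,p^*).
$$

By (3), the $m_i$th derivative of $p_i^*$ differs from $W_i$ by a polynomial on each component of $\Omega_i$. Theorem 1 therefore applies to $\mathbf z^*$ in the norm of $L^2\times\mathcal Y$.

**Assumption 3.** The data are polynomials. The dynamics and the mixed constraints are affine in $u$, and $\ell$ is at most quadratic in $u$. Moreover $\nabla_u\mathcal L(\mathbf z^*)=0$, and $\mathsf H=\nabla^2_{uu}\mathcal L(\mathbf z^*)$ is coercive on $L^2$.

The structural conditions make $F$ and $\mathcal C$ smooth on an $L^2$ neighbourhood of $u^*$. Coercivity is a hypothesis of the kind used in [4], and it makes $u^*$ a strict local minimizer. We count arithmetic operations, square roots and comparisons on real numbers.

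### 4.1. Algorithm Description

Let $\Pi$ be the projection of $\mathcal Y$ onto its cone of nonnegative functions. It acts separately on each scalar factor. Consider the steps

$$
u\leftarrow u-s_1\nabla_u\mathcal L(u,p),\tag{11}
$$

$$
p\leftarrow p-s_2\mathcal C(u)+\Pi\big(s_2\mathcal C(u)-p\big).\tag{12}
$$

Both are Lipschitz near $\mathbf z^*$ and fix it, since complementarity gives $\Pi(s_2\mathcal C(u^*)-p^*)=s_2\mathcal C(u^*)$.

Let $u(p)$ solve $\nabla_u\mathcal L=0$ near $u^*$. The derivative of $p\mapsto\mathcal C(u(p))$ at $p^*$ is $\Lambda\mathsf H^{-1}\Lambda^*$, which is coercive by Lemma 1. Also, $p\mapsto p+\Pi(-p)$ is the projection onto the dual cone, so it is nonexpansive. For small $s_1,s_2$ there is thus $\theta<1$ such that (11) contracts towards $u(p)$, and (12) with $u=u(p)$ contracts towards $p^*$, both with factor $\theta$.

After $k$ steps (11) and one step (12), the errors in $u$ and $p$ satisfy

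$$
e_u^+\le\theta^ke_u+Ce_p,\qquad e_p^+\le\theta e_p+C\theta^k(e_u+e_p).
$$

For large $k$ the corresponding matrix has spectral radius less than one. Hence a fixed finite composition $\mathcal T$ of steps (11) and (12) satisfies

$$
\|\mathcal T\mathbf z-\mathbf z^*\|\le\|\mathbf z-\mathbf z^*\|/100\tag{13}
$$

near $\mathbf z^*$.

By Theorem 1 there is a piecewise polynomial $\bar{\mathbf z}$ within $\varepsilon^4/50$ of $\mathbf z^*$. Let $N$ and $\bar q$ be polylogarithmic bounds for its total number of pieces and its degree. The algorithm uses these two bounds, but not $\bar{\mathbf z}$ itself.

> **Algorithm 1.** Input: $\varepsilon$, a piecewise polynomial $\mathbf z=(u,p)$, a bound $\delta\ge\|\mathbf z-\mathbf z^*\|$, and a small constant $\eta$.
>
> 1. While $\delta>\varepsilon^4$:
>    - *Reduce.* Apply the steps of $\mathcal T$, each with error at most $\eta\delta$.
>    - *Coarsen.* For $u$ and each $p_i^{(m_i)}$, start from the intervals forming its domain. Bisect a cell as long as its length exceeds $\varepsilon^9$ and the best $L^2$ error of degree $\bar q$ on it exceeds $\delta/(50\sqrt N)$. Replace the function by its best approximation on the final cells. Keep the initial values in (3).
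>    - Set $\delta\leftarrow\delta/2$.
> 2. Let $\bar u$ be the moving average of $u$ over windows of length $\varepsilon^2$ in $I$, and set $u_\varepsilon=\bar u+\varepsilon d$.
> 3. Bisect as in Lemma 6. Return $u_\varepsilon$ and its certificate.

### 4.2. Convergence Analysis

**Lemma 7.** Let $\mathbf z$ be near $\mathbf z^*$ and of polylogarithmic size. Then $\mathcal C(u)$ and $\nabla_u\mathcal L(\mathbf z)$ can be approximated within $\varepsilon^5$ by piecewise polynomials in polylogarithmically many operations.

*Proof.* It suffices to approximate uniformly the state and the solution of the linear adjoint equation, which has finitely many jumps because of (3). The required $L^2$ functions are affine in $u$ and the $p_i^{(m_i)}$, with coefficients polynomial in these solutions.

On a piece $J$ of degree at most $n$, the functions $u$ and $p_i^{(m_i)}$ are bounded by $Cn|J|^{-1/2}$, since their $L^2$ norms are bounded. By Markov's inequality, a bound of this form holds within complex distance $|J|/n^2$ of $J$. The differential equations are at most quadratic in these functions, so their solutions are holomorphic and bounded on discs of radius $|J|/(Cn^2)$.

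Taylor steps of half this length and of order $O(L)$ have local error at most $\varepsilon^6$. There are polylogarithmically many steps, and the Lipschitz constants of the equations are bounded in $L^1$. Gronwall's inequality finishes the proof. ∎

The projection in (12) is still an infinite-dimensional obstacle problem. The next lemma shows that an approximate solution determines a mesh on which a better one can be found.

**Lemma 8.** Let $\phi$ and $\tilde y$ be piecewise polynomials of polylogarithmic size in a scalar factor $H^m$ of $\mathcal Y$. Suppose $\|\phi\|\le C$ and $\|\tilde y-\Pi\phi\|\le\delta$, where $\varepsilon^4\le\delta\le C$. For fixed $\eta>0$, a piecewise polynomial within $\eta\delta$ of $\Pi\phi$ can be computed in polylogarithmically many operations.

*Proof.* For $m=0$ we have $\Pi\phi=\phi^+$, and it suffices to locate the sign changes by Sturm sequences and bisection.

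Let $m\ge1$ and $y=\Pi\phi$. There is a measure $\mu\ge0$, supported on $\{y=0\}$, with $\langle y-\phi,\psi\rangle=\int\psi\,d\mu$ for all $\psi$. Taking $\psi=1$ bounds its mass by $C$. Hence $(y-\phi)^{(m)}$, an $m$-fold integral of $\mu$, is bounded by $C$. For every $y'\ge0$ (the prime is only a label),

$$
\|y'-\phi\|^2-\|y-\phi\|^2=\|y'-y\|^2+2\int y'd\mu.\tag{14}
$$

We construct a space containing some $y'\ge0$ for which (14) is much smaller than $\delta^2$.

*The mesh.* Put $\mathcal D=(-1)^mD^{2m}$. Between breakpoints, $c=-\mathcal D\phi$ and $\tilde\mu=\mathcal D(\tilde y-\phi)$ are known polynomials, and

$$
\mathcal Dy=\mu-c,\qquad\mathcal D(y-\tilde y)=\mu-\tilde\mu.\tag{15}
$$

Write $kQ$ for the concentric enlargement of an interval $Q$. Call $Q$ *regular* if $5Q$ lies within one piece of both $\phi$ and $\tilde y$, and each of $c,\tilde\mu$ either vanishes on $5Q$ or has Bernstein coefficients there of one strict sign and within a factor $2$ of each other. Bisect the domain until every cell is regular or shorter than $\varepsilon^{20}$.

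Let $n\ge2m$ be a polylogarithmic bound for the degrees and the numbers of pieces. By the product rule of Section 2.2, $Q$ is regular if it is at distance at least $Cn|Q|$ from the endpoints, the breakpoints and the complex roots of the nonzero pieces of $c$ and $\tilde\mu$. Each level therefore has $O(n^3)$ irregular cells, and the final number of cells is $N_1=O(n^3L)$.

Divide each cell into $M$ equal parts and insert the breakpoints of $\phi$. For each cell $Q$, let $0\le\psi_Q\le1$ be the Hermite spline of class $C^{m-1}$ that equals $1$ on $Q$ and vanishes outside $3Q$. It satisfies $\|\psi_Q\|\le C|Q|^{1/2-m}$. Let $V$ be spanned by the $\psi_Q$ and the $C^{m-1}$ splines of degree $n$ on the fine mesh.

*A feasible competitor.* Let $y_1$ have the initial values of $y$, and let $y_1^{(m)}$ be the $L^2$ projection of $y^{(m)}$ onto piecewise polynomials of degree $n-m$ on the fine mesh. The derivatives of $y_1$ and $y$ of order less than $m$ then agree at all mesh points. Put

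$$
e_Q=\|(y-y_1)^{(m)}\|_{L^2(Q)},\qquad \mu_Q=|Q|^{m-1/2}\mu(3Q)\le C.
$$

On $Q$ we have $|y-y_1|\le e_Q|Q|^{m-1/2}$. Hence

$$
y'=y_1+\sum_Qe_Q|Q|^{m-1/2}\psi_Q
$$

belongs to $V$ and is nonnegative. Since $y=0$ on the support of $\mu$, the quantity (14) is at most

$$
C\Big(\sum_Qe_Q\Big)^2+C\sum_Qe_Q\mu_Q.\tag{16}
$$

Put $K=(CL)^{m+1}$ with $C$ large. There are three kinds of cells.

*Case 1: $|Q|<\varepsilon^{20}$.* The bound on $(y-\phi)^{(m)}$ gives $e_Q\le C\varepsilon^{10}$.

*Case 2: $Q$ is regular, and $|\tilde\mu|\,|Q|^{m+1/2}\le K\delta$ somewhere on $5Q$.* Testing the second equation in (15) with a bump equal to $1$ on $3Q$ gives $\mu_Q\le CK\delta$. The function $(y-\tilde y)^{(m)}$ has $L^2$ norm at most $\delta$, and its $m$th derivative has mass at most $CK\delta|Q|^{1/2-m}$ on $Q$. Its variation on $Q$ is therefore at most $CK\delta|Q|^{-1/2}$. Approximating it by a constant on each of the $M$ parts gives $e_Q\le CK\delta M^{-1/2}$.

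*Case 3: $Q$ is regular, and $|\tilde\mu|\,|Q|^{m+1/2}>K\delta$ throughout $5Q$.* If $y>0$ on an open interval $J\subset5Q$, then $\mu(J)=0$. Testing (15) on $J$ gives $\inf_J|\tilde\mu|\,|J|^{m+1/2}\le C\delta$, so

$$
|J|\le CK^{-1/(m+1/2)}|Q|.
$$

Each side of $3Q\setminus Q$ thus consists of $k\ge K^{1/(m+1)}/C$ consecutive intervals that each contain $m$ zeros of $y$.

If $c<0$ on $5Q$, then (15) makes $y^{(2m-2)}$ strictly convex or strictly concave there. Then $y$ has at most $2m$ zeros in $5Q$, a contradiction. So $c\ge0$, and Lemma 4 applies with $w=v=y^{(m)}$ and $\sigma=0$. Let $E_j$ be the energy of $Q$ together with the nearest $j$ intervals on each side. Then $E_{j-1}\le C_*(E_j-E_{j-1})$, and consequently

$$
e_Q^2\le E_0\le C\Big(\frac{C_*}{1+C_*}\Big)^k\le\varepsilon^{20}.
$$

*Conclusion.* Take $M=\lceil C_\eta(N_1K)^4\rceil$. For small $\varepsilon$, the three cases bound (16) by $\eta^2\delta^2/16$. By (14), any nonnegative element of $V$ that minimizes $\|\cdot-\phi\|^2$ to within $\eta^2\delta^2/16$ lies within $\eta\delta/2$ of $y$.

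This is a convex problem of polylogarithmic dimension. It can be restricted to a ball of fixed radius, and its feasible set contains a ball of fixed radius about the function $1$. Approximate separation reduces to minimizing univariate polynomials. The ellipsoid method [14] solves it, with tolerance $\varepsilon^{10}$ in value and in distance to feasibility, in polylogarithmically many operations. ∎

**Theorem 3.** Let Assumptions 1–3 hold, and fix a starting point with sufficiently small initial bound $\delta$. Algorithm 1 terminates after at most $C\ln^C(1/\varepsilon)$ operations. It returns a control with

$$
F(u_\varepsilon)\le F(u^*)+C\varepsilon
$$

that satisfies all path constraints strictly on $I$, together with a certificate.

*Proof.* Suppose that a pass starts with $\|\mathbf z-\mathbf z^*\|\le\delta$ and with polylogarithmic size. All intermediate points of the reduction stay within $C\delta$ of $\mathbf z^*$. Lemma 7 performs (11) and gives an approximation $\hat y$ of $\mathcal C(u)$.

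For (12), put $\phi=s_2\hat y-p$ and $\tilde y=s_2\hat y$. Both $\Pi\phi$ and $\tilde y$ are within $C\delta$ of $s_2\mathcal C(u^*)$, so Lemma 8 applies. The number of steps in $\mathcal T$ is fixed. Hence the reduction has polylogarithmic cost, and for small $\eta$, (13) gives $\|\mathbf z-\mathbf z^*\|\le\delta/50$. In particular $\|\mathbf z-\bar{\mathbf z}\|\le\delta/25$.

At each level of the coarsening, at most $N$ cells contain a breakpoint of $\bar{\mathbf z}$ in their interior. On the other cells $\bar{\mathbf z}$ is an admissible polynomial, so at most $4N$ of them exceed the threshold. There are $O(L)$ levels. The result has $O(NL)$ pieces of degree $\bar q$, a bound that is the same in every pass.

The final cells fall into three groups.

- Cells without a breakpoint contribute an error of at most $\delta/25$ in total.
- Cells with a breakpoint that meet the threshold contribute at most $\delta/50$.
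- The remaining cells have total length at most $N\varepsilon^9$. Since $u^*$ and the $W_i$ are bounded, they contribute at most $\delta/50+C(N\varepsilon^9)^{1/2}\le\delta/25$.

The pass therefore ends with $\|\mathbf z-\mathbf z^*\|\le\delta/2$. After $O(L)$ passes, $\|u-u^*\|_{L^2}\le\varepsilon^4$.

It remains to verify (10). The average $\bar u$ is uniformly within $\varepsilon^3$ of the average of $u^*$, and so converges uniformly to $u^*$. The constraints are affine in $u$, which gives $h_i(x^*,\bar u)\le C\varepsilon^2$. By Theorem 1, $u^*$ is within $\varepsilon^2$ of a function of polylogarithmic variation, so $\|\bar u-u^*\|_{L^1}\le C\varepsilon^2L^C$.

Lemma 6 now gives the cost bound and the certificate. Its tests have margin $\beta=\varepsilon/8$, so the integration accuracy of Lemma 7 suffices to carry them out. ∎

**Remark 2.** Theorem 3 is a local result. It uses a starting point, the sets $\Omega_i$, the direction $d$ and finitely many constants, all independent of $\varepsilon$. It uses no junction times and no arc sequence. For linear-quadratic problems with affine constraints, (13) holds globally, so any piecewise polynomial starting point may be used. The exponent depends on the problem, and the proof does not give a practical value for it.

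## 5. Examples

**Example 1.** Let $\mathsf R$ be positive definite and $c(t)$ polynomial. Consider

$$
\min\int_I\Big(\tfrac12u^\top\mathsf Ru+c(t)^\top y\Big)dt,\qquad y_i^{(m_i)}=u_i,\qquad y_i\ge0,
$$

with all $m_i\ge2$ and prescribed initial data satisfying $y_i(t_0)>0$.

The problem is strongly convex and strictly feasible, so it has a unique solution with multipliers. Stationarity says that $(\mathsf Ru^*)_i-W_i$ is a polynomial. Since $m_i\ge2$, each $W_i$ is continuous, and hence so is $u^*$. The gradients in Assumption 1 are coordinate vectors up to sign, and the Hessian is $\mathsf R$.

Theorem 3 therefore applies, for any orders and any coupling between the chains. A single chain with $m_1=3$ and $c=1$ is the problem in which Robbins [7] found infinitely many contacts.

**Example 2.** The first two benchmarks of [1], including the Van der Pol problem, have the polynomial control-affine form of Assumption 3. The theorems apply to any of their extremals that satisfies the remaining hypotheses, which we have not checked. The third benchmark has a Hamiltonian linear in $u$ and is not covered.

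## 6. Conclusion

Under linear independence and the strengthened Legendre condition, guaranteed feasibility in analytic dynamic optimization requires only polylogarithmically many parameters and Taylor–Bernstein constraints, even when junctions accumulate. For polynomial control-affine problems under coercivity, the total work is polylogarithmic as well. Open questions are the best exponent, a practical implementation, and the extension to singular arcs and to linearly dependent active constraints.
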